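# ACTIVITY THRESHOLDS OF SPARSE BOUNDED COMPONENT ANALYSIS FOR CONVOLUTIVE MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convolutive Sparse Bounded Component Analysis (SBCA) maximizes a ratio between the covariance volume and the peak $\ell_1$ norm of an output window. Its original analysis allows one full-scale source sample per window. This article asks how many can be allowed. We consider noiseless, equalizable FIR mixtures of $p$ sources whose windows lie in the polytope $\{\|\mathbf s\|_\infty\le1,\ \|\mathbf s\|_1\le k\}$ and reach all its vertices. For an output window of length $N$, the activity density is $\rho=k/(Np)$. If $\rho$ stays a fixed distance below $(1+\sqrt3)/4\approx0.683$ and the source covariance has bounded condition number, all global maxima are perfect separators for long windows. If $4$ divides $p$ and $\rho$ exceeds this value, none is. For such $p$ and bounded condition number, the long-window maxima first mix three samples equally, and beyond $\rho=(\sqrt6-1)/2\approx0.725$ they mix two. The proofs rest on a sharp strengthening of Szarek's inequality for sums of random signs.

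***Index Terms*—** Convolutive Blind Source Separation, Sparse Bounded Component Analysis, Phase Transition, Khintchine Inequality.

## 1. INTRODUCTION

Bounded Component Analysis (BCA) separates sources through the geometry of their range and does not need them to be independent [2]. Volume ratio criteria for sources that fill a box were given in [3] for instantaneous mixtures and in [4] for convolutive ones. Their sparse counterparts use an $\ell_1$ ball [5], and were carried over to convolutive mixtures by Babatas and Erdogan [1, 6]. Other polytopes are treated in [7].

In these analyses, the body used by the criterion is the body that the sources fill. For convolutive SBCA this is a severe restriction. The bound on the denominator in [1, eq. (13)] places the *whole source window* in the unit $\ell_1$ ball. A full-scale sample of one source then forces all sources to be silent for the rest of the window. Bounded sparse signals are more naturally active during some fraction of the time.

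In this article, we keep the objective of [1] and ask how large that fraction can be. We allow $k$ full-scale samples per window and assume the corresponding form of the local dominance condition of [1]. Put

$$\rho_1=\frac{1+\sqrt3}{4}=0.6830\ldots,\qquad \rho_2=\frac{\sqrt6-1}{2}=0.7247\ldots$$

For noiseless, equalizable FIR mixtures of $p$ sources, we prove the following.

- At densities up to $\rho_1-\varepsilon$, all global maxima are perfect separators once the window is long enough in terms of $\varepsilon$, the mixing and separator lengths, the channel and the condition number of the source covariance (Theorem 2).
- At densities above $\rho_1$, no global maximum is a perfect separator if $4$ divides $p$. For other $p$, this holds above $\rho_1+1/p$ (Theorem 3).
- If $4$ divides $p$ and the condition number stays bounded, we find the long-window optimal value at every density, and the structure of the maxima on both sides of a second transition at $\rho_2$ (Theorem 4).

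We do not determine the exact threshold when $4$ does not divide $p$. The results concern global maxima, not the convergence of an algorithm. Sparsity transitions are known for a different criterion, the mean $\ell_1$ norm in single-channel deconvolution [8]. We know of none for the SBCA objective.

The main tool is an inequality for $S=\sum a_ix_i$, where the $x_i$ are random signs. Szarek [9] proved $\mathbb E|S|\ge\|\mathbf a\|_2/\sqrt2$. Other proofs are due to Haagerup [10] and to Latała and Oleszkiewicz [11], and stability versions are given in [12, 13]. Havrilla and Tkocz [14] showed that a single coefficient becomes extremal when the signs are replaced by variables that vanish with probability at least $1/2$. Theorem 1 gives, for every $\rho$, the best constant when only the largest fraction $\rho$ of the values of $|S|$ is counted. In particular, the smallest $27.5\%$ can be discarded with no loss in Szarek's constant. The theorem appears to be new. Its proof refines the spectral argument of [11] and combines it with the Fourier bound of [10].

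Section 2 describes the setup and Section 3 proves the inequality. Section 4 derives the thresholds, and Section 5 gives examples.

## 2. CONVOLUTIVE SBCA SETUP

We use the signal model of [1].

- There are $p$ real sources $\mathbf s(n)$. They pass through an FIR channel with $K$ taps and then an FIR separator with $M$ taps. The output is
$$\mathbf z(n)=\sum_{l=0}^{D}\mathbf G(l)\mathbf s(n-l),\qquad D=P-1=K+M-2 .$$
As the separator varies, the overall system $\mathbf G$ ranges over a linear space $\mathcal G$ of *realizable* systems. This space is closed under left multiplication by constant $p\times p$ matrices.

- A *perfect separator* sends each source $j$ to its own output, with a nonzero gain and a delay $d_j\in\{0,\dots,D\}$. It is a *unit separator* if all gains are $\pm1$. We assume throughout that the channel is *equalizable*, meaning that $\mathcal G$ contains a perfect separator. We call the channel *fully invertible* if $\mathcal G$ contains every system of order at most $D$. This holds when the $M$-block Toeplitz matrix of the channel has full column rank.

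- For $N\ge P$, stacking $N$ outputs and $N+D$ source vectors gives $\tilde{\mathbf z}(n)=\Gamma\,\tilde{\mathbf s}(n)$, where $\Gamma=\Gamma_N(\mathbf G)$ is block Toeplitz. Its rows are indexed by $(t,i)$ with $0\le t<N$, and its columns by $(\tau,j)$ with $0\le\tau<N+D$. The corresponding entry is $G_{ij}(\tau-t)$.

- The sample covariance $\mathbf R$ of the finitely many source windows $\tilde{\mathbf s}(n)$ is positive definite, with condition number at most $\kappa$.

- For real $k>0$, we put
$$\mathcal B_k=\{\mathbf s\in\mathbb R^{(N+D)p}:\ \|\mathbf s\|_\infty\le1,\ \|\mathbf s\|_1\le k\}.$$
For an integer $k\le Np$, the vertices of $\mathcal B_k$ are the vectors with exactly $k$ nonzero entries, all equal to $\pm1$ (see [15] for these polytopes). The *activity density* is $\rho=k/(Np)$.

**Assumption (A$_k$):** For an integer $1\le k\le Np$, all source windows lie in $\mathcal B_k$, and every vertex of $\mathcal B_k$ occurs among them.

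The case $k=1$ is the local dominance assumption of [1]. Like the vertex assumptions for a box, (A$_k$) requires exponentially many samples at a fixed density.

The assumption can be met with $\kappa=1$. List all vertices as time segments, with $N+D-1$ zero vectors between them and at both ends. Each window meets at most one segment, and symmetry under sign changes and source permutations makes $\mathbf R$ a multiple of the identity.

## 3. A SHARP INEQUALITY FOR SUMS OF RANDOM SIGNS

Let $x_0,x_1,\dots$ be independent uniform signs. For a finite real vector $\mathbf a$, let $S=\sum_{i\ge1}a_ix_i$ and

$$T_\rho(\mathbf a)=\max\{\mathbb E[\xi|S|]:\ 0\le\xi\le1,\ \mathbb E\xi=\rho\}.$$

This is the integral over $[0,\rho]$ of the decreasing rearrangement of $|S|$, and the maximum is attained by a function $\xi$ of $|S|$. It is concave and nondecreasing in $\rho$, and it is a seminorm in $\mathbf a$ bounded by $\|\mathbf a\|_2$. We also use the standard dual formula

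$$T_\rho(\mathbf a)=\min_{\lambda\ge0}\{\phi(\lambda)-(1-\rho)\lambda\},\qquad \phi(\lambda)=\mathbb E\max(|S|,\lambda)=\mathbb E|S+\lambda x_0|. \tag{1}$$

The minimum is attained when $\lambda$ is the slope of $\rho\mapsto T_\rho$.

**Theorem 1:** For every $\mathbf a$ and $0<\rho\le1$,

$$T_\rho(\mathbf a)\ge\psi(\rho)\|\mathbf a\|_2,\qquad \psi(\rho)=\min\Big\{\rho,\ \frac{\rho+1/2}{\sqrt3},\ \frac1{\sqrt2}\Big\}.$$

For $\mathbf a\ne0$ and $\rho\notin\{\rho_1,\rho_2\}$, equality holds exactly when the nonzero entries of $\mathbf a$ have equal magnitudes and their number is one for $\rho<\rho_1$, three for $\rho_1<\rho<\rho_2$, and two for $\rho>\rho_2$.

The points $\rho_1,\rho_2$ are the two corners of $\psi$. In this section we take $a_i\ge0$ and write $r=1/\sqrt3$.

### 3.1. Two Preliminary Bounds

Put $Z_i=S-a_ix_i$ and $\phi_i=\mathbb E\max(|Z_i|,a_i+\lambda)$. Conditioning on $x_0x_i$ gives

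$$\phi=\tfrac12\phi_i+\tfrac12\mathbb E\max(|Z_i|,|a_i-\lambda|), \tag{2}$$

so $\phi_i\ge\phi$.

**Lemma 1:** If $\|\mathbf a\|_2=1$ and $\lambda\ge0$, then

$$\delta:=2\phi^2-\lambda\phi-1\ \ge\ \sum_i(a_i-\lambda)_+(\phi_i-\phi). \tag{3}$$

**Proof:** Let $f=\operatorname{sign}(S)(|S|-\lambda)_+$ and $m=\mathbb E|f|=\phi-\lambda$. Let $e_i$ be the length of $[Z_i-a_i,Z_i+a_i]\cap[-\lambda,\lambda]$. Changing $x_i$ from $-1$ to $1$ increases $f$ by $w_i=2a_i-e_i$, and changes $|f|$ by at most $w_i$.

The function $|f|$ is even on the discrete cube, so its Walsh expansion has no terms of degree one. As in [11], the Poincaré inequality therefore holds with constant $2$:

$$2(\mathbb Ef^2-m^2)\le\tfrac14\sum_i\mathbb Ew_i^2=\tfrac12\sum_ia_i\mathbb Ew_i-\tfrac14\sum_i\mathbb E[w_ie_i].$$

The first term on the right is $\mathbb E[fS]=\mathbb Ef^2+\lambda m$. If $a_i>\lambda$, then $w_i\ge2(a_i-\lambda)$ and

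$$e_i=\max(|Z_i|,a_i+\lambda)-\max(|Z_i|,a_i-\lambda),$$

so $\mathbb Ee_i=2(\phi_i-\phi)$ by (2). Writing $\Sigma$ for the right side of (3), we obtain $\mathbb Ef^2\le2m^2+\lambda m-\Sigma$. Hence

$$1=\mathbb ES^2\le\mathbb E(|f|+\lambda)^2\le2m^2+3\lambda m+\lambda^2-\Sigma=2\phi^2-\lambda\phi-\Sigma.\qquad\blacksquare$$

By homogeneity, every $\mathbf a$ satisfies $2\phi^2-\lambda\phi\ge\|\mathbf a\|_2^2$, so $4\phi\ge\lambda+(\lambda^2+8\|\mathbf a\|_2^2)^{1/2}$. The square root is at least $(\lambda+8\|\mathbf a\|_2)/3$, and also $\phi\ge\lambda$. Therefore

$$\phi\ge\|\mathbf a\|_2/\sqrt2,\qquad \phi\ge(1-\theta)\|\mathbf a\|_2+\theta\lambda\quad(\tfrac13\le\theta\le1). \tag{4}$$

Exchanging $\lambda$ and $a_i$ does not change $\phi$. For $\|\mathbf a\|_2=1$ this gives $2\phi^2-a_i\phi\ge1-a_i^2+\lambda^2$, that is,

$$\delta\ge(\lambda-a_i)(\lambda+a_i-\phi). \tag{5}$$

**Lemma 2:** Let $\|\mathbf a\|_2=1$ and $v=(\|\mathbf a\|_4^4+\lambda^4)/(1+\lambda^2)^2$. Then

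$$\frac{\phi}{\sqrt{1+\lambda^2}}\ge\frac34+\gamma\Big(\frac14-v\Big),\qquad\gamma=\frac{17}2-12\ln2=0.1822\ldots \tag{6}$$

**Proof:** Haagerup [10, Lemmas 1.3 and 1.4] proved that a unit vector $\mathbf b$ with nonzero entries satisfies

$$\mathbb E\Big|\sum b_ix_i\Big|\ge\sum b_i^2F(b_i^{-2}),\qquad F(s)=\frac{2}{\sqrt{\pi s}}\,\frac{\Gamma((s+1)/2)}{\Gamma(s/2)},$$

where $\Gamma$ is here Euler's function. The integral formula for the digamma function gives $(\ln F)'(s)=\frac12\int_0^\infty e^{-st}\tanh(t/2)\,dt$. Hence

$$\ln F(1/w)=\ln\sqrt{2/\pi}-\int_0^\infty e^{-t}\,\frac{\tanh(tw/2)}{2t}\,dt .$$

Since $\tanh$ is concave on $[0,\infty)$, the function $w\mapsto F(1/w)$ is convex. We have $F(4)=3/4$ and $(\ln F)'(4)=17/24-\ln2$, so its tangent at $w=1/4$ is $3/4+\gamma(1/4-w)$. Apply Haagerup's bound to the normalization of $(\lambda,\mathbf a)$ and replace $F(1/w)$ by this tangent. $\blacksquare$

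### 3.2. Proof of Theorem 1

Let $\|\mathbf a\|_2=1$, and let $a_1$ be the largest entry. Put $\mu_j=1-\rho_j$ and $\eta_j=\mu_j(1-2\mu_j)$, so that

$$\mu_1=0.31698\ldots,\quad\eta_1=0.11602\ldots,\quad\mu_2=0.27525\ldots,\quad\eta_2=0.12372\ldots$$

We show that, for all $\lambda\ge0$,

$$\phi(\lambda)\ge\beta_1(\lambda):=\rho_1+\mu_1\lambda,\qquad\phi(\lambda)\ge\beta_2(\lambda):=\tfrac1{\sqrt2}+\mu_2\lambda. \tag{7}$$

By (1), these say that $T_{\rho_1}\ge\rho_1$ and $T_{\rho_2}\ge1/\sqrt2$. Concavity, monotonicity and $T_0=0$ then give $T_\rho\ge\psi(\rho)$.

The two lines cross at $\lambda=r$, with value $\sqrt3/2$, and $\phi\ge\lambda\ge\beta_1$ for $\lambda\ge1$. So it suffices to prove the first bound on $[r,1]$ and the second on $[0,r]$.

To use (6), we put $u=\lambda^2/(1+\lambda^2)$ and write $\beta_j/\sqrt{1+\lambda^2}=h_j(u)$, where

$$h_1(u)=\rho_1\sqrt{1-u}+\mu_1\sqrt u,\qquad h_2(u)=\sqrt{(1-u)/2}+\mu_2\sqrt u .$$

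Both functions are concave and equal $3/4$ at $u=1/4$. Their slopes there are $-0.0773\ldots$ and $-0.1329\ldots$, respectively.

**Step 1: $r\le\lambda\le1$.** Suppose that $\phi<\beta_1$. The function $2y^2-\lambda y$ increases for $y\ge\lambda$, so

$$\delta<2\beta_1^2-\lambda\beta_1-1=\eta_1(\lambda-r)(1-\lambda). \tag{8}$$

Put $\sigma=(1-a_1^2)^{1/2}$. Each of the following cases gives a contradiction.

- *$r\le a_1\le5r/3$.* By (2) and (4), $2\phi\ge a_1+\lambda+\sigma/\sqrt2$. The concave function $a_1+\sigma/\sqrt2$ equals $2r$ at both endpoints. Thus $\phi\ge r+\lambda/2\ge\beta_1$.

- *$a_1>5r/3$.* Here $\sigma\ge3(1-a_1)$. Take $\theta=1-2\mu_1=0.366\ldots$, for which $3(1-\theta)\ge1+\theta$. By (2) and (4),
$$\begin{aligned}2\phi&\ge a_1+\lambda+(1+\theta)(1-a_1)+\theta|a_1-\lambda|\\&\ge1+\lambda+\theta(1-\lambda)=2\beta_1 .\end{aligned}$$

- *$0.8(1-\lambda)\le a_1<r$.* Since $\rho_1+\eta_1<0.8$, we have
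$$\lambda+a_1-\phi\ge a_1-\rho_1(1-\lambda)\ge\eta_1(1-\lambda).$$
Then (5) contradicts (8).

- *$a_1<0.8(1-\lambda)$.* Here $\|\mathbf a\|_4^4\le a_1^2<1/8$, so $v\le(1-u)^2/8+u^2$. On $[1/4,1/2]$ this convex function is at most $1/4+(u-1/4)/8$, as one checks at the endpoints. Since $\gamma/8<0.077$, the right side of (6) is at least the tangent of $h_1$ at $1/4$. Thus $\phi\ge\beta_1$.

**Step 2: $0\le\lambda\le r$.** Suppose that $\phi<\beta_2$. As in (8), Lemma 1 gives

$$\sum_i(a_i-\lambda)_+(\phi_i-\phi)\le\delta<\eta_2\lambda(r-\lambda). \tag{9}$$

In particular, $0<\lambda<r$.

We claim that $\phi_i\ge1/\sqrt2+2\lambda/5$ whenever $a_i^2\ge1/6$. For $a_i\ge1/\sqrt2$, this follows from $\phi_i\ge a_i+\lambda$. Otherwise, (4) gives

$$\phi_i\ge\tfrac35\sqrt{1-a_i^2}+\tfrac25a_i+\tfrac25\lambda .$$

The sum of the first two terms is concave in $a_i$. It equals $0.711\ldots$ at $1/\sqrt6$ and $1/\sqrt2$ at $1/\sqrt2$, which proves the claim.

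Since $\mu_2+\eta_2<2/5$, these indices satisfy $\phi_i-\phi\ge\eta_2\lambda$. Hence (9) yields

$$\sum_{i:\,a_i^2\ge1/6}(a_i-\lambda)_+<r-\lambda. \tag{10}$$

In particular, all $a_i<r$. We now bound $v$ and show that (6) gives $\phi\ge\beta_2$.

*Case $\lambda^2\le1/5$.* Let $\lambda_0=\max(\lambda,1/\sqrt6)$. For $\lambda_0\le a\le r$ we have

$$\frac{a-\lambda_0}{r-\lambda_0}\le\frac{a-\lambda}{r-\lambda},$$

so (10) implies $\sum(a_i-\lambda_0)_+\le r-\lambda_0$. The function $a^2(a^2-\lambda_0^2)$ is nonpositive on $[0,\lambda_0]$ and lies below its chord on $[\lambda_0,r]$. Therefore

$$\|\mathbf a\|_4^4-\lambda_0^2=\sum_ia_i^2(a_i^2-\lambda_0^2)\le\tfrac13\big(\tfrac13-\lambda_0^2\big).$$

If $\lambda^2\ge1/6$, this gives

$$v\le\Big(\frac{\lambda^2+1/3}{1+\lambda^2}\Big)^2\le\frac{16}{81}<\frac15 .$$

If $\lambda^2\le1/6$, then $u\le1/7$ and $v\le\frac29(1-u)^2+u^2$. By convexity, this is below $1/5$ on $[1/16,1/7]$ and at most $2/9$ on $[0,1/16]$. Two possibilities remain.

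- If $v\le1/5$, the right side of (6) exceeds $0.759$, while $h_2\le(1/2+\mu_2^2)^{1/2}<0.7588$.
- If $u\le1/16$ and $v\le2/9$, the right side of (6) exceeds $0.755$. On this interval $h_2$ increases, and $h_2(1/16)<0.754$.

*Case $1/5<\lambda^2<1/3$.* For $\lambda\le a\le r$,

$$(a+\lambda)(1-a^2/3)\ge2\lambda(1-\lambda^2/3)\ge\beta_2(\lambda).$$

The first inequality holds because its left side increases in $a$. For the second, the difference increases in $\lambda$, and at $\lambda=1/\sqrt5$ the two sides are $0.834\ldots$ and $0.830\ldots$.

Thus $\phi_i-\phi\ge a_i+\lambda-\beta_2\ge a_i^2(a_i+\lambda)/3$ whenever $a_i\ge\lambda$. Substituting in (9) gives

$$\|\mathbf a\|_4^4-\lambda^2\le3\eta_2\lambda(r-\lambda)\le\tfrac32\eta_2\big(\tfrac13-\lambda^2\big).$$

Now

$$v-u=\frac{\|\mathbf a\|_4^4-\lambda^2}{(1+\lambda^2)^2},\qquad\frac{1/3-\lambda^2}{1+\lambda^2}=\frac43\Big(\frac14-u\Big).$$

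Since $2\eta_2<1/4$, it follows that $\frac14-v\ge\frac34(\frac14-u)$. As $3\gamma/4>0.136$, the right side of (6) is at least the tangent of $h_2$ at $1/4$. This completes the proof of (7).

**Step 3: equality.** Unit vectors with one, three and two equal nonzero entries give, respectively, $T_\rho=\rho$, $T_\rho=r(\rho+1/2)$ for $\rho\ge1/4$, and $T_\rho=1/\sqrt2$ for $\rho\ge1/2$.

Conversely, suppose that $T_\rho=\psi(\rho)$ at some $\rho\notin\{\rho_1,\rho_2\}$. By concavity and monotonicity, equality holds on the whole linear piece of $\psi$ that contains $\rho$.

- On the first piece, the slope at $0$ gives $\|\mathbf a\|_1=\max|S|=1$. So only one entry is nonzero.
- On the second piece the slope is $r$, so (1) gives $\phi(r)=\sqrt3/2$ and $\delta=0$ at $\lambda=r$. Since $\phi_i\ge a_i+r$, Lemma 1 forces all $a_i\le r$. Lemma 2 forces $v\ge1/4$, that is, $\|\mathbf a\|_4^4\ge1/3$. So every nonzero entry equals $r$.
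- On the third piece, $\phi(0)=T_1=1/\sqrt2$ and $\delta=0$ at $\lambda=0$. Then (5) and $\phi\ge a_i$ give $a_i\in\{0,1/\sqrt2\}$. $\blacksquare$

### 3.3. Linear Growth Below the Threshold

**Corollary 1:** Let $\sigma(\mathbf a)$ be the $\ell_2$ norm of $\mathbf a$ after one entry of largest magnitude is removed. For $1/4\le\rho\le\rho_1$,

$$T_\rho(\mathbf a)\ge\rho\|\mathbf a\|_2+\frac{\rho_1-\rho}{20}\,\sigma(\mathbf a).$$

**Proof:** Let $\|\mathbf a\|_2=1$. We can split $S=X+Y$ into two disjoint subsums such that $y=(\mathbb EY^2)^{1/2}$ satisfies $r\sigma(\mathbf a)\le y\le\sqrt{2/3}$. If $a_1\ge r$, take $Y=Z_1$. Otherwise, add terms to $Y$ until $y^2$ first reaches $1/3$.

Write $X$ and $Y$ as their magnitudes times independent signs. Select the largest half of the values of $|X|$, and require the two signs to agree. This selection has mean $1/4$. Theorem 1 and (4) give

$$T_{1/4}(\mathbf a)\ge\tfrac14\big(\sqrt{1-y^2}+y/\sqrt2\big)\ge\tfrac14(1+0.18\,y)\ge\tfrac14+\sigma(\mathbf a)/40 .$$

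Interpolate by concavity between this bound and $T_{\rho_1}\ge\rho_1$, using $\rho_1-1/4<1/2$. $\blacksquare$

## 4. ACTIVITY THRESHOLDS OF CONVOLUTIVE SBCA

### 4.1. Objective Function

The objective of [1] is the square root of the determinant of the sample covariance of $\tilde{\mathbf z}$, divided by $\max_n\|\tilde{\mathbf z}(n)\|_1^{Np}$. Under (A$_k$) it equals

$$J(\mathbf G)=\frac{V(\mathbf G)}{\Pi_k(\mathbf G)^{Np}},\qquad V=\det(\Gamma\mathbf R\Gamma^T)^{1/2},\qquad\Pi_k=\max_{\mathbf s\in\mathcal B_k}\|\Gamma\mathbf s\|_1 .$$

As a function of real $k$, $\Pi_k$ is nondecreasing and $\Pi_k/k$ is nonincreasing.

Let $\mathbf g_j=(G_{ij}(l))_{i,l}$ collect all taps that leave source $j$. Put $c_j=\|\mathbf g_j\|_2$ and $\sigma_j=\sigma(\mathbf g_j)$. Since $J$ is scale invariant, we call $\mathbf G$ *normalized* if $\sum_jc_j=p$ and restrict attention to such systems. Global maxima exist by compactness. Define

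$$\Delta=\frac1p\sum_j\big(\sigma_j+|c_j-1|\big)\le3 .$$

If $\Delta=0$ and no output is identically zero, then $\mathbf G$ is a unit separator.

For each $j$, choose a tap of $\mathbf g_j$ of largest magnitude. Call its delay $d_j$ the *dominant delay*, and let

$$\mathcal I_{\mathbf d}=\{(\tau,j):\ d_j\le\tau<d_j+N\}.$$

For source $j$, the $N$ columns of $\Gamma$ in $\mathcal I_{\mathbf d}$ contain the chosen tap, and at least $N-D$ of them contain all of $\mathbf g_j$. The $D$ columns outside $\mathcal I_{\mathbf d}$ have norm at most $\sigma_j$.

Let $V_{\mathbf d}^2$ be the principal minor of $\mathbf R$ on $\mathcal I_{\mathbf d}$. A unit separator with delays $\mathbf d$ has $J=V_{\mathbf d}/k^{Np}$.

We first bound the denominator by averaging over dual sign vectors, as in Littlewood's mixed norm inequality [16]. It is essential that the error is proportional to $\Delta$.

**Lemma 3:** Let $0<\rho<1$ and $k=\rho Np$, not necessarily an integer. Let $\pi_1,\dots,\pi_p\in[0,1]$ have average $\rho$. For every normalized $\mathbf G$,

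$$\frac{\Pi_k}{Np}\ge\frac1p\sum_jT_{\pi_j}(\mathbf g_j)-\frac{2\Delta\sqrt{P/N}}{\min(\rho,1-\rho)} .$$

**Proof:** Let $\mathbf y$ be uniform on $\{\pm1\}^{Np}$. For $\nu=(\tau,j)\in\mathcal I_{\mathbf d}$, put $U_\nu=|(\Gamma^T\mathbf y)_\nu|$. Choose a function $\xi_\nu\in[0,1]$ of $U_\nu$ with $\mathbb E\xi_\nu=\pi_j$ and $\mathbb E[\xi_\nu U_\nu]=T_{\pi_j}(\Gamma_{:,\nu})$. Truncating a column lowers this value by at most $\sigma_j$. Hence

$$\mathbb E\sum_\nu\xi_\nu U_\nu\ge N\sum_jT_{\pi_j}(\mathbf g_j)-Dp\Delta. \tag{11}$$

The sum $\Xi=\sum\xi_\nu$ has mean $k$. Terms whose time indices differ by more than $D$ are independent, so

$$\operatorname{Var}\Xi\le Np\,(2D+1)p/4\le NPp^2/2 .$$

We correct the weights so that their sum is exactly $k$. If $\Xi\ge k$, put $\xi'_\nu=\xi_\nu k/\Xi$. Otherwise, put $1-\xi'_\nu=(1-\xi_\nu)(Np-k)/(Np-\Xi)$. In both cases $\xi'_\nu\in[0,1]$ and $|\xi'_\nu-\xi_\nu|\le|\Xi-k|/\min(k,Np-k)$. Therefore

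$$\|\xi'_\nu-\xi_\nu\|_{L^2}\le\frac{\sqrt{P/(2N)}}{\min(\rho,1-\rho)}. \tag{12}$$

The vector with entries $\xi'_\nu\operatorname{sign}(\Gamma^T\mathbf y)_\nu$ on $\mathcal I_{\mathbf d}$, and zeros elsewhere, belongs to $\mathcal B_k$. Pairing its image under $\Gamma$ with $\mathbf y$ gives

$$\Pi_k\ge\sum\xi'_\nu U_\nu=\sum\xi_\nu U_\nu+\sum(\xi'_\nu-\xi_\nu)(U_\nu-1)+(k-\Xi).$$

The last term has mean zero. Comparing $U_\nu$ with the magnitude of the chosen tap gives $\|U_\nu-1\|_{L^2}\le2\sigma_j+|c_j-1|$, and these bounds sum to at most $2Np\Delta$.

Take expectations and apply (11), (12) and the Cauchy–Schwarz inequality. After division by $Np$, the total error is at most

$$\Big(\frac DN+\frac{\sqrt{2P/N}}{\min(\rho,1-\rho)}\Big)\Delta .$$

The claim follows from $D/N\le\sqrt{P/N}$ and $\sqrt2+1/2<2$. $\blacksquare$

For the numerator we do not use the bound in [1, eq. (21)], which depends on $\mathbf G$ through an auxiliary matrix. We use the following estimates instead.

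**Lemma 4:** Let $\mathbf G$ be normalized, with dominant delays $\mathbf d$. For every delay vector $\mathbf d'$,

$$V(\mathbf G)\le\kappa^{Dp/2}\,V_{\mathbf d'}\det(\Gamma\Gamma^T)^{1/2}. \tag{13}$$

In particular, $V_{\mathbf d}\le\kappa^{Dp/2}V_{\mathbf d'}$. Moreover,

$$V(\mathbf G)\le V_{\mathbf d}\exp\big(\sqrt\kappa\,Dp\,\Delta\big). \tag{14}$$

**Proof:** Scale $\mathbf R$ so that $\mathbf I\preceq\mathbf R\preceq\kappa\mathbf I$. By the Poincaré separation theorem [17], $V^2$ is at most $\det(\Gamma\Gamma^T)$ times the product of the $Np$ largest eigenvalues of $\mathbf R$. Likewise, $V_{\mathbf d'}^2$ is at least the product of the $Np$ smallest. Since $\mathbf R$ has $Np+Dp$ eigenvalues, the two products have ratio at most $\kappa^{Dp}$. This proves (13), and its second assertion is the case of a unit separator.

Next, split $\Gamma=[\mathbf A,\mathbf B]$ along $\mathcal I_{\mathbf d}$ and its complement. Write

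$$\mathbf R=\begin{bmatrix}\mathbf R_1&\mathbf R_1\mathbf X^T\\\mathbf X\mathbf R_1&\mathbf X\mathbf R_1\mathbf X^T+\mathbf Q\end{bmatrix},\qquad\mathbf Y=[\mathbf A,\mathbf 0]+\mathbf B[\mathbf X,\mathbf Q^{1/2}].$$

Then $\Gamma\mathbf R\Gamma^T=\mathbf Y\operatorname{diag}(\mathbf R_1,\mathbf I)\mathbf Y^T$. Since $\mathbf R_1\succeq\mathbf I$, the same eigenvalue bound gives $V^2\le V_{\mathbf d}^2\det(\mathbf Y\mathbf Y^T)$. Also $\mathbf X\mathbf X^T+\mathbf Q\preceq\kappa\mathbf I$.

Apply $\ln s\le s-1$ to the singular values of $\mathbf Y$. With $\|\cdot\|_*$ denoting the nuclear norm,

$$\ln(V/V_{\mathbf d})\le\|\mathbf Y\|_*-Np\le\|\mathbf A\|_*-Np+\sqrt\kappa\,\|\mathbf B\|_* .$$

The nuclear norm is at most the sum of the column norms. Thus $\|\mathbf A\|_*\le Np$ and $\|\mathbf B\|_*\le Dp\Delta$, which proves (14). $\blacksquare$

### 4.2. Global Optimality of Perfect Separators

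**Theorem 2:** In the setup of Section 2, assume (A$_k$) with $\rho\le\rho_1-\varepsilon$, where $0<\varepsilon\le1/10$. All global maxima of $J$ are perfect separators in each of the following cases.

(a) The channel is fully invertible and

$$N\ge P\max\big\{(560/\varepsilon)^2,\ 160\sqrt\kappa/\varepsilon\big\}. \tag{15}$$

(b) The channel is equalizable and $N\ge N_0$, where $N_0$ depends only on $\varepsilon$, $\kappa$, the channel and $M$.

The bound (15) does not depend on the number of sources. Its constants are not optimized.

**Proof:** Assume (15), and let $\mathbf G$ be normalized. Put $\bar\rho=\rho_1-\varepsilon$. Let $\zeta_j=\operatorname{sign}(c_j-1)$, with average $\bar\zeta$, and choose

$$\pi_j=\bar\rho+\tfrac\varepsilon4(\zeta_j-\bar\zeta)\in[\tfrac14,\ \rho_1-\tfrac\varepsilon2].$$

These rates have average $\bar\rho$, and $\sum\pi_jc_j=p\bar\rho+\frac\varepsilon4\sum|c_j-1|$. Corollary 1 gives

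$$\frac1p\sum_jT_{\pi_j}(\mathbf g_j)\ge\bar\rho+\frac{\varepsilon\Delta}{40}.$$

At density $\bar\rho$, the error in Lemma 3 is at most $7\Delta\sqrt{P/N}\le\varepsilon\Delta/80$. Since $\Pi_k/k$ is nonincreasing, every $k\le\bar\rho Np$ satisfies

$$\Pi_k/k\ge1+\varepsilon\Delta/80\ge e^{\varepsilon\Delta/160}. \tag{16}$$

Combining this with (14), we obtain

$$J(\mathbf G)\le\frac{V_{\mathbf d}}{k^{Np}}\exp\Big[-Np\,\Delta\Big(\frac\varepsilon{160}-\frac{\sqrt\kappa\,D}N\Big)\Big]. \tag{17}$$

The inner bracket is positive by (15). So a system with $\Delta>0$ is strictly worse than a unit separator with its dominant delays.

In case (a) that separator is realizable. A normalized global maximum therefore has $\Delta=0$ and $J>0$, so it is a unit separator.

Suppose that (b) fails. Then there are data sets with $N\to\infty$ and normalized global maxima $\mathbf G^{(N)}$ that are not perfect separators. Each is at least as good as a fixed realizable unit separator.

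By (17) and the second assertion of Lemma 4, $\Delta(\mathbf G^{(N)})\to0$. By (13), (16) and Hadamard's inequality, the product of the $\ell_2$ norms of the $p$ output filters is at least $\kappa^{-Dp/(2N)}$, which tends to $1$.

A subsequence thus converges to some $\mathbf G^\infty\in\mathcal G$ with $\Delta=0$ and no zero output. This limit is a unit separator. Far along the subsequence, the dominant delays of $\mathbf G^{(N)}$ are the delays of $\mathbf G^\infty$. Then (17) gives $J(\mathbf G^{(N)})<J(\mathbf G^\infty)$, a contradiction. $\blacksquare$

### 4.3. Failure Above the Threshold

The competitors come from the orthogonal matrices

$$\mathbf O_4=\frac1{\sqrt3}\begin{bmatrix}0&1&1&1\\-1&0&1&-1\\-1&-1&0&1\\-1&1&-1&0\end{bmatrix},\qquad\mathbf O_2=\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix}.$$

The first is a normalized conference matrix. For every sign vector $\mathbf y$, the entries of $\sqrt3\,\mathbf O_4^T\mathbf y$ are odd integers whose squares sum to $12$. Hence $\mathbf O_4^T\mathbf y$ always has magnitudes $\sqrt3,r,r,r$ in some order. Similarly, $\mathbf O_2^T\mathbf y$ always has magnitudes $\sqrt2$ and $0$.

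**Theorem 3:** In the setup of Section 2, assume (A$_k$) and let $\theta=4\lfloor p/4\rfloor/p$. If $\rho>1-\theta(1-\rho_1)$, no perfect separator is a global maximum of $J$. This holds for every $N\ge P$ and every $\kappa$. In particular, it holds for $\rho>\rho_1$ when $4$ divides $p$, and for $\rho>\rho_1+1/p$ in general.

**Proof:** Take a realizable perfect separator with gains $\alpha_j$, and let $\mathbf G_0\in\mathcal G$ be its unit version. Its volume is $V(\mathbf G_0)\prod|\alpha_j|^N$. Its peak is at least $k\sum|\alpha_j|/p$, as one sees by giving amplitude $\rho$ to all $Np$ source samples that it selects. By the arithmetic-geometric mean inequality, it is no better than $\mathbf G_0$.

Let $\mathbf O$ be block diagonal, with $\lfloor p/4\rfloor$ copies of $\mathbf O_4$ followed by an identity block. Then $\mathbf O\mathbf G_0$ is realizable and has the same volume as $\mathbf G_0$.

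By duality, its peak is the maximum over sign vectors $\mathbf y$ of the sum of the $k$ largest magnitudes in $(\mathbf I_N\otimes\mathbf O^T)\mathbf y$. A fraction $\theta/4$ of these magnitudes equal $\sqrt3$, a fraction $1-\theta$ equal $1$, and the rest equal $r$. Since $(\sqrt3-r)/4=\rho_1(1-r)$,

$$\frac{\Pi_k(\mathbf O\mathbf G_0)}{Np}\le r\rho+(1-r)(\theta\rho_1+1-\theta)<\rho. \tag{18}$$

Hence $J(\mathbf O\mathbf G_0)>J(\mathbf G_0)$. The last assertion follows from $(1-\theta)(1-\rho_1)<1/p$. $\blacksquare$

### 4.4. Global Maxima at Higher Densities

Let $J_{\rm sep}$ be the largest value of $J$ over realizable perfect separators. We call $\mathbf G$ *paraunitary* if $\Gamma_N(\mathbf G)$ has orthonormal rows for every $N$.

**Theorem 4:** Fix an equalizable channel, $M$ and $\kappa$, and suppose that $4$ divides $p$. Consider data sets satisfying (A$_k$), with $N\to\infty$ and $k/(Np)\to\rho\in(0,1]$. Then

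$$\Big(\frac{\max J}{J_{\rm sep}}\Big)^{1/(Np)}\longrightarrow\frac{\rho}{\psi(\rho)} .$$

Every limit point of normalized global maxima is paraunitary. If $\rho_1<\rho<\rho_2$, each of its outputs has exactly three nonzero taps, all of magnitude $1/\sqrt3$. If $\rho>\rho_2$, each has exactly two, of magnitude $1/\sqrt2$. In both cases every output involves at least two sources.

**Proof:** Let $\mathbf G_0$ be a unit separator that attains $J_{\rm sep}$. Multiply it by the identity, by copies of $\mathbf O_4$, or by copies of $\mathbf O_2$. The volume is unchanged, and the smallest of the three peaks is at most $Np\,\psi(k/(Np))$. So the lower limit is at least $\rho/\psi(\rho)$.

For the upper limit, pass to a subsequence along which normalized maxima $\mathbf G^{(N)}$ converge to $\mathbf G$. Let $\mathbf g_j$ and $c_j$ refer to this limit. Apply Lemma 3 with all rates equal to $\rho'<\rho$, and let $\rho'\uparrow\rho$. With Theorem 1, this gives

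$$\liminf\frac{\Pi_k(\mathbf G^{(N)})}{Np}\ge\frac1p\sum_jT_\rho(\mathbf g_j)\ge\psi(\rho). \tag{19}$$

Put $\Gamma=\Gamma_N(\mathbf G^{(N)})$ and $\omega=\limsup\det(\Gamma\Gamma^T)^{1/(2Np)}$. The Cauchy–Binet expansion of this determinant has $\binom{(N+D)p}{Dp}$ terms, a number polynomial in $N$. Each minor uses at least $N-Dp$ columns of every source, and the other $Dp^2$ columns have norm at most $p$. Hadamard's inequality on the columns therefore gives

$$\omega\le\Big(\prod_jc_j\Big)^{1/p}\le1 .$$

By (13) and (19), the upper limit is at most $\rho\,\omega/\psi(\rho)$. This proves the limit formula. It also forces $\omega=1$, all $c_j=1$, and $T_\rho(\mathbf g_j)=\psi(\rho)$ for every $j$.

The squared norms of the output filters of $\mathbf G$ now sum to $p$. By Hadamard's inequality on the rows, their product is at least $1$. Hence they all equal $1$.

Suppose that two distinct rows of the Toeplitz matrix of $\mathbf G$ were not orthogonal. Their time indices differ by at most $D$, so shifts by multiples of $P$ give $\lfloor N/P\rfloor$ disjoint pairs with the same angle. Fischer's inequality [17], applied to these pairs for $\mathbf G^{(N)}$, would give $\omega<1$. Thus $\mathbf G$ is paraunitary.

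The equality cases of Theorem 1 fix the magnitudes of all nonzero taps, and the unit output norms fix their number in each output. Finally, a scalar FIR filter with more than one nonzero tap is not orthogonal to its shift by the distance between its first and last taps. So no output can involve only one source. $\blacksquare$

## 5. NUMERICAL EXAMPLES

The values below are evaluations of closed formulas, not simulations.

The first example has $p=4$ and $N=25$, so that $\rho=k/100$. We compare a unit separator $\mathbf G_0$ with its two rotations. All three have the same volume, so a smaller peak means a larger objective. For $k\ge50$ the peaks are $k$, $(k+50)/\sqrt3$ and $100/\sqrt2$.

| $k$ | $\mathbf G_0$ | $\mathbf O_4\mathbf G_0$ | $\operatorname{diag}(\mathbf O_2,\mathbf O_2)\mathbf G_0$ |
|---|---|---|---|
| 68 | **68** | 68.13 | 70.71 |
| 69 | 69 | **68.70** | 70.71 |
| 72 | 72 | **70.44** | 70.71 |
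| 73 | 73 | 71.01 | **70.71** |

The best of the three changes at $\rho_1$ and again at $\rho_2$. A test with the pairwise rotation alone would place the threshold at $1/\sqrt2$, which is too high.

The failure is abrupt. In the long-window limits of Theorem 4, the energy of one tap relative to all other taps of the same output is $-3$ dB between $\rho_1$ and $\rho_2$, and $0$ dB above $\rho_2$.

The second example compares the peak with the mean. Take independent source samples that equal $\pm1$ with probability $\rho/2$ each and vanish otherwise. A separated output has mean magnitude $\rho$, whereas an output of $\mathbf O_2$ has mean magnitude $\rho(2-\rho)/\sqrt2$. A criterion based on the mean $\ell_1$ norm therefore prefers the mixture as soon as $\rho>2-\sqrt2\approx0.586$. Under the hypotheses of Theorem 2, the peak criterion still separates at every fixed density below $\rho_1\approx0.683$.
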